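\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ow}{\overline{w}}
\newcommand{\Rmw}{R^{\mathrm{mw}}}
\newcommand{\Rpub}{R^{\mathrm{pub}}}

\title{Maximum Weight Auctions for Single-Minded Buyers\\ without the Hazard Rate Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider revenue maximization with single-minded buyers whose bundles and values are private. Types are drawn from finite sets, independently across buyers. Abhishek and Hajek showed that a deterministic maximum weight independent set auction is optimal if each buyer's value increases with his bundle in the hazard rate order. We drop this assumption and determine, up to a lower order term, how much such auctions can lose. Suppose that the buyers who violate it want at most $k$ items each and that at most $r$ of them can win together, and put $\Gamma=\min\{k+1,r\}$. With suitable weights the auction is truthful in dominant strategies, and its revenue is within a factor $\ln\Gamma+\ln(9+\ln\Gamma)+6$ of that of the best randomized Bayesian auction. In the worst case, a factor $\ln\Gamma-O(\ln\ln\Gamma)$ is lost by every deterministic, dominant-strategy, ex post individually rational auction in which losing bids do not affect who wins. This lower bound holds even if values increase with bundles in the sense of first order stochastic dominance. We also give a necessary and sufficient condition for the original weights to be optimal in every market.
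\end{abstract}

\section{Introduction}\label{sec:intro}
A seller offers $S$ items to $N$ buyers. Each buyer is \emph{single minded} \cite{LOS}: he needs one bundle, and a set of items is worthless to him unless it contains that bundle. The seller knows only the joint distribution of each buyer's bundle and value. If bundles were public, Myerson's method \cite{Myerson} would give a revenue optimal auction. It weights each buyer by his ironed virtual valuation, conditioned on his bundle, and serves a maximum weight set of buyers with disjoint bundles. When bundles are private, however, a buyer can ask for items that he does not need in order to get better terms.

Abhishek and Hajek \cite{AH} proved that this never pays if the conditional distribution of the value increases with the bundle in the hazard rate order. The maximum weight auction is then deterministic, truthful in dominant strategies, and optimal among all Bayesian auctions. Related conditions are used for private capacities and deadlines in \cite{MV,DGM,PV,Mierendorff}. An example in \cite{AH} shows that the auction can cease to be truthful when the condition fails. We ask how much revenue the same format can guarantee when the weights are chosen afresh and no relation between bundle and value is assumed.

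Later work does not settle this question. For one buyer, optimal mechanisms are studied in \cite{FGKK,DGSSW}; they can require arbitrarily many lotteries even with three possible bundles. For many buyers, the optimal Bayesian auction is a randomization over virtual welfare maximizers \cite{CDW12,CDW13}, but it need not be truthful in dominant strategies. Sequential pricing and the ex ante relaxation \cite{CHMS,Alaei} give guarantees that are linear in the bundle size $k$, such as the factor $k+1$ of \cite{CHMS} for known bundles. Logarithmic guarantees are known in other settings. Those of \cite{LS} depend on the range of the values. That of \cite{AFHH} grows with $N$ and assumes that feasibility does not depend on private types. That of \cite{MicaliValiant} grows with $\min\{N,S\}$ and is measured against the welfare that remains when the best buyer is removed. For private bundles and unrestricted distributions, we know of no earlier dominant-strategy guarantee that depends on $k$ alone and is sublinear in it.

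Our contributions are the following. We first isolate a condition, called \emph{conformity}, that is weaker than the hazard rate order and says exactly when the weights of \cite{AH} are optimal in every market. Our main result then allows any number of buyers to violate it. Let $k$ be the largest bundle size of those buyers, let $r$ be the largest number of them who can win together, and put $\Gamma=\min\{k+1,r\}$. We construct a deterministic dominant-strategy maximum weight auction that loses a factor of at most $\ln\Gamma+\ln(9+\ln\Gamma)+6$. Finally, we show that the leading term $\ln\Gamma$, including its coefficient, cannot be improved by any choice of weights. The lower bound extends to all deterministic, dominant-strategy, ex post individually rational auctions in which losing bids do not affect who wins.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:auction} states the results, Section~\ref{sec:discussion} comments on their scope, and Section~\ref{sec:conclusions} sums up. The two longer proofs occupy the appendices.

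\section{Model and Notation}\label{sec:model}
We use the model of \cite{AH}. The sets of buyers and items are $\mc N$ and $\mc S$. Buyer $n$ has a type $Y_n=(B_n,X_n)$. His bundle $B_n$ belongs to a family $\mc B_n$ of nonempty subsets of $\mc S$, and his value $X_n$ belongs to $\mc X_n=\{x_n^1,\dots,x_n^{K_n}\}$, where $0\le x_n^1<\dots<x_n^{K_n}$. Every pair in $\mc B_n\times\mc X_n$ has positive probability, and $Y_1,\dots,Y_N$ are independent. A bid is a pair $y_n=(b_n,v_n)\in\mc B_n\times\mc X_n$. Boldface denotes vectors indexed by buyers, and the subscript $-n$ omits buyer $n$. A set of buyers is \emph{feasible} if their bundles are pairwise disjoint. We write $x^+=\max\{x,0\}$.

An auction maps each bid vector $\mb y$ to a possibly random feasible set of winners, who receive their reported bundles, and to expected payments $M_n(\mb y)$. Let $Q_n(\mb y)$ be the probability that $n$ wins, and put
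\[
q_n(y_n)=\E[Q_n(y_n,\mb Y_{-n})],\qquad m_n(y_n)=\E[M_n(y_n,\mb Y_{-n})].
\]
The revenue is $\sum_n\E[m_n(Y_n)]$. Incentive compatibility (IC) and individual rationality (IR) require, for all types $(b,v)$ and $(t,x)$ of each buyer $n$,
\begin{align}
q_n(b,v)v-m_n(b,v)&\ge q_n(t,x)\ind{b\subseteq t}v-m_n(t,x),\tag{IC}\\
q_n(b,v)v-m_n(b,v)&\ge0.\tag{IR}
\end{align}
An auction is \emph{strategy-proof} if both inequalities hold for $Q_n(\cdot,\mb y_{-n})$ and $M_n(\cdot,\mb y_{-n})$ at every $\mb y_{-n}$. That is, truthful bidding is dominant and is individually rational ex post.

The \emph{optimal auction problem} (OAP) is to maximize revenue subject to IC and IR. It is a feasible and bounded linear program, and we denote its value by $R^*$. The \emph{modified} problem (MOAP) imposes IC only for $t=b$, as if bundles were public. Its value is $\Rpub\ge R^*$.

\section{Maximum Weight Auctions}\label{sec:auction}
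We first describe a class of weights for which the maximum weight auction is truthful. We then compare the best auction in this class with $R^*$.

\subsection{Characterization}
Call a function of a type $(b,v)$ \emph{monotone} if it is nondecreasing in $v$ and nonincreasing in $b$ under inclusion. The next two lemmas are versions of the standard monotonicity argument \cite{Myerson,LOS,AH}.

\begin{lemma}\label{lem:monotone}
If $q_n$ is monotone, then IC and IR hold for buyer $n$ with the payments
\begin{equation}\label{eq:pay}
m_n(b,x_n^i)=\sum_{j\le i}\big(q_n(b,x_n^j)-q_n(b,x_n^{j-1})\big)x_n^j,
\end{equation}
where $q_n(b,x_n^0)=0$.
\end{lemma}
\begin{proof}
Drop the index $n$, and let the true type be $(b,x^i)$. A bid $(t,x^l)$ with $t\supseteq b$ gives the payoff $\sum_{j\le l}(q(t,x^j)-q(t,x^{j-1}))(x^i-x^j)$. This is largest at $l=i$, where it equals $\sum_{j<i}q(t,x^j)(x^{j+1}-x^j)$. The last sum is nonnegative and is largest at $t=b$. A bid with $t\not\supseteq b$ gives a payoff of at most zero.
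\end{proof}

\begin{definition}
Fix weights $\omega_n:\mc B_n\times\mc X_n\to[0,\infty)$ and a total order on the subsets of $\mc N$. The \emph{maximum weight auction} $\mathrm{MWA}(\omega)$ proceeds as follows.
\begin{enumerate}
\item Discard the buyers whose bids have weight zero.
\item Among the feasible sets of remaining buyers, serve the first one of maximum total weight.
\item Charge each winner $n$ the least value in $\mc X_n$ with which he would still win, given his bundle and the other bids. Losers pay nothing.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:mwa}
If every $\omega_n$ is monotone, then $\mathrm{MWA}(\omega)$ is strategy-proof.
\end{lemma}
\begin{proof}
Let $A$ be the chosen set, and suppose that $n\in A$ shrinks his bundle or raises his value. Then $A$ stays feasible and its weight does not fall. The feasibility and weight of sets without $n$ do not change. So $A$ is still preferred to all of those sets, and $n$ still wins. Thus $Q_n(\cdot,\mb y_{-n})$ is monotone. Step~3 is \eqref{eq:pay} for this function, so Lemma~\ref{lem:monotone} applies at each $\mb y_{-n}$.
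\end{proof}

Let $\Rmw$ be the largest revenue of an MWA with monotone weights. The maximum exists because there are finitely many deterministic allocation rules. By Lemma~\ref{lem:mwa}, $\Rmw\le R^*$.

\subsection{Exact solution of the OAP}
Fix $n$ and $b$. Take the lower convex hull of $(1,0)$ and the points
\[
\big(\Prob[X_n<x\mid B_n=b],\ -x\,\Prob[X_n\ge x\mid B_n=b]\big),\qquad x\in\mc X_n.
\]
The \emph{monotone virtual valuation} $\ow_n(b,v)$ is the slope of this hull between the abscissae $\Prob[X_n<v\mid B_n=b]$ and $\Prob[X_n\le v\mid B_n=b]$. We use three facts from \cite{AH}.
\begin{enumerate}[(F1)]
\item $\ow_n(b,v)$ is nondecreasing in $v$ and is at most $v$, with equality at $v=x_n^{K_n}$ (Lemmas 1 and 5 there).
\item An auction that is feasible for the MOAP has revenue at most $\E[\sum_nQ_n(\mb Y)\ow_n(Y_n)]$. The auction $\mathrm{MWA}(\ow^+)$ solves the MOAP, and $\Rpub$ is the expected maximum of $\sum_{n\in A}\ow_n(Y_n)$ over feasible sets $A$ (Propositions 1--3 there).
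\item Suppose that buyer $n$ satisfies the \emph{hazard rate order assumption}: for $s\subseteq t$ in $\mc B_n$, the ratio $\Prob[X_n\ge x\mid B_n=s]/\Prob[X_n\ge x\mid B_n=t]$ is nonincreasing in $x\in\mc X_n$. Then $\ow_n$ is monotone (Proposition 4 there).
\end{enumerate}

\begin{definition}
Buyer $n$ is \emph{conforming} if $\ow_n^+$ is monotone.
\end{definition}

Conformity depends only on the buyer's own distribution, and by (F3) it follows from the hazard rate order assumption. Part (i) below is implicit in the proof of the main theorem of \cite{AH}. Part (ii) shows that the condition cannot be weakened.

\begin{proposition}\label{prop:exact}
\emph{(i)} If all buyers are conforming, then $\mathrm{MWA}(\ow^+)$ solves the OAP, and $\Rmw=R^*=\Rpub$.

\emph{(ii)} Every nonconforming buyer can be paired with one rival of known type so that, in the resulting market, $R^*<\Rpub$ and $\mathrm{MWA}(\ow^+)$ violates IC.
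\end{proposition}
\begin{proof}
Part (i) follows from (F2) and Lemma~\ref{lem:mwa}.

For (ii), let buyer 1 be nonconforming. By (F1) there are $s\subseteq t$ and $v$ with $\ow_1^+(s,v)<\ow_1^+(t,v)$. Choose $c$ strictly between these numbers and outside the range of $\ow_1$. The rival wants all of $\mc S$ and has value $c$, so his monotone virtual valuation is $c>0$. Since $c<x_1^{K_1}$, (F1) shows that each bundle $b$ has a least value $p_b$ with $\ow_1(b,p_b)>c$, and that $p_t\le v<p_s$.

Suppose that an auction satisfying IC and IR earns $\Rpub$. By (F2), it serves type $(b,x)$ of buyer 1 exactly when $x\ge p_b$, and otherwise serves the rival. By IC and IR, a winning type $(b,x)$ pays at most $p_b$, a losing type pays at most zero, and the rival pays at most $c$ times his winning probability. These bounds are the payments of $\mathrm{MWA}(\ow^+)$, which earns $\Rpub$, so all of them hold with equality. Type $(s,p_s)$ then gains by bidding $(t,p_t)$, a contradiction.
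\end{proof}

\subsection{Approximate solution of the OAP}
Let $\mc V$ be the set of nonconforming buyers. If $\mc V\neq\emptyset$, let $k$ be the largest size of a bundle in $\bigcup_{n\in\mc V}\mc B_n$, and let $r$ be the largest size of a feasible subset of $\mc V$ over all bid vectors. Put
\[
\Gamma=\min\{k+1,\,r\}.
\]
Conforming buyers do not enter $\Gamma$, however many they are and however large their bundles. Propositions~\ref{prop:upper} and~\ref{prop:lower} are our main results.

\begin{proposition}\label{prop:upper}
In every market of Section~\ref{sec:model}, either $\mc V=\emptyset$ and $R^*=\Rmw$, or
\[
R^*\le\big(\ln\Gamma+\ln(9+\ln\Gamma)+6\big)\,\Rmw.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof sets a threshold for each bundle, high enough that buyers above their thresholds seldom conflict. Those buyers can be priced almost separately, at a constant loss. For the others, we use the weight ``value minus $\lambda$ times threshold'' and let $\lambda$ vary. The thresholds are chosen so that only $\lambda$ between roughly $1/\Gamma$ and $1$ matters. This range accounts for the term $\ln\Gamma$.

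\subsection{Tightness of the bound}
\begin{definition}
A deterministic auction is \emph{loser independent} (cf.\ \cite{CG}) if the set of winners stays the same whenever one buyer replaces a losing bid by another losing bid.
\end{definition}

Every MWA is loser independent: when $n$ loses, the winners form the preferred set among the sets that omit $n$. The greedy auction of \cite{LOS} is another example.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ such that, for every sufficiently large $\gamma$, some market with identically distributed buyers has the following properties.
\begin{enumerate}[(i)]
\item Bundles have at most $\gamma-1$ items, and feasible sets have at most $\gamma$ buyers.
\item If $s\subseteq t$, then $\Prob[X_n\ge x\mid B_n=s]\le\Prob[X_n\ge x\mid B_n=t]$ for all $x$.
\item Every deterministic, strategy-proof, loser independent auction has revenue at most
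\[
\frac{R^*}{\ln\gamma-10\ln\ln\gamma-C}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Consequently, over markets with $\Gamma\le\gamma$, the supremum of $R^*/\Rmw$ is $\ln\gamma\pm O(\ln\ln\gamma)$. The same holds with $\Rmw$ replaced by the best revenue of a deterministic, strategy-proof, loser independent auction.

\section{Discussion}\label{sec:discussion}
\begin{enumerate}[(a)]
\item \textbf{Special cases}: If bundles have bounded size, Proposition~\ref{prop:upper} gives a constant factor for any number of buyers and items and any range of values. If only one buyer is nonconforming, the factor is below $9$ for bundles of any size.

\item \textbf{Conformity and stochastic orders}: Conformity is strictly weaker than the hazard rate order. Let a buyer have bundles $s\subset t$ and values $1$ and $4$. Let the value $4$ have probability $1/2$ given $s$ and $1/3$ given $t$. Even first order dominance fails, yet for both bundles $\ow^+$ is $0$ at value $1$ and $4$ at value $4$. On the other hand, Proposition~\ref{prop:lower} shows that assuming first order dominance does not improve the leading term of the worst case.

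\item \textbf{Form of the weights}: The proof of Proposition~\ref{prop:upper} uses three kinds of weights, each taken to be zero outside the indicated set of buyers. They are $\ow^+$ on the conforming buyers, value in excess of a reserve price on $\mc V$, and weights in $\{0,1\}$ on $\mc V$. The reserve is a buyer-specific fee plus a sum of item prices. As in \cite{AH}, finding the winners is a maximum weight independent set problem, and we make no claim about running time.

\item \textbf{Dependence on the number of items}: Since $r\le S$, the ratio $R^*/\Rmw$ is at most $(1+o(1))\ln S$. The market of Appendix~\ref{app:lower} has at most $P^2\ln^2P$ items and a ratio of at least $(1-o(1))\ln P$. So the worst ratio with $S$ items is $\Theta(\log S)$. In this parameter our bounds leave the coefficient of $\ln S$ between $1/2$ and $1$.

\item \textbf{On loser independence}: Proposition~\ref{prop:lower} does not cover all deterministic strategy-proof auctions. An auction can use other bids, including losing ones, in place of coin tosses, as in \cite{AFGHIS}. We do not know whether such auctions can always achieve a factor $o(\log\Gamma)$.
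\end{enumerate}

\section{Conclusions}\label{sec:conclusions}
For independent single-minded buyers with finite type sets, the maximum weight auction has a revenue guarantee without any ordering of the conditional distributions. It is optimal when all buyers conform. Otherwise, suitable weights lose a factor of at most $\ln\Gamma+\ln(9+\ln\Gamma)+6$, where $\Gamma$ involves only the nonconforming buyers. No deterministic, strategy-proof, loser independent auction improves the leading term in the worst case.

\appendix
\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
The case $\mc V=\emptyset$ is Proposition~\ref{prop:exact}(i), so let $\mc V\ne\emptyset$. Fix a solution of the OAP, with functions $Q_n,q_n,m_n$, and fix $\eta\in(0,1)$. Until the final step, all buyers, sums and feasible sets are taken within $\mc V$, and the other buyers get weight zero.

Several ingredients have precedents. Separating rare high types from the rest follows the core--tail method \cite{LY}. Dual prices of a packing program with reduced supply are used in \cite{CS}. Integrating over a reserve price to compare revenue with welfare appears in \cite{BBM,MicaliValiant}. What is needed here is a choice of thresholds for which the range of integration depends only on $\Gamma$ and the weights stay monotone in the bundle.

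\begin{lemma}\label{lem:thresholds}
There are thresholds $\tau_n:\mc B_n\to[0,\infty)$, nondecreasing under inclusion, functions $z_n:\mc B_n\times\mc X_n\to[0,1]$, and a number $T\ge0$ such that:
\begin{enumerate}[(a)]
\item $z_n(b,v)=1$ if $v>\tau_n(b)$, and $z_n(b,v)=0$ if $v<\tau_n(b)$;
\item for all $n$ and $b\in\mc B_n$,
\[
\E[z_n(Y_n)]+\sum_{n'\ne n}\E\big[z_{n'}(Y_{n'})\ind{B_{n'}\cap b\ne\emptyset}\big]\le\eta;
\]
\item $\sum_{n\in A}\tau_n(b_n)\le T$ for every bid vector and every feasible set $A$;
\item $\sum_n\E[z_n(Y_n)\tau_n(B_n)]=\eta T/\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\Gamma=k+1$. Let $z$ maximize $\sum_n\E[z_n(Y_n)X_n]$ over $[0,1]$-valued functions subject to
\[
\E[z_n(Y_n)]\le\frac\eta\Gamma\quad(n\in\mc V),\qquad
\sum_n\E[z_n(Y_n)\ind{i\in B_n}]\le\frac\eta\Gamma\quad(i\in\mc S).
\]
Let $\alpha_n\ge0$ and $\beta_i\ge0$ be optimal multipliers for these constraints, and put
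\[
\tau_n(b)=\alpha_n+\sum_{i\in b}\beta_i,\qquad T=\sum_n\alpha_n+\sum_i\beta_i.
\]
By linear programming duality, $z$ maximizes $\sum_n\E[z_n(Y_n)(X_n-\tau_n(B_n))]$ over all $[0,1]$-valued functions. This gives (a). Adding the constraint of buyer $n$ to those of the at most $k$ items of $b$ gives (b). A feasible set uses each buyer and each item at most once, which gives (c). Complementary slackness gives (d).

If $\Gamma=r$, use instead the single constraint $\sum_n\E[z_n(Y_n)]\le\eta$, with multiplier $\beta$. Put $\tau_n\equiv\beta$ and $T=r\beta$. Then (b) and (c) are immediate, and (a) and (d) follow as before.
\end{proof}

Call a type $(b,v)$ of buyer $n$ \emph{high} if $v>\tau_n(b)$, and \emph{low} otherwise. Define
\[
\Lambda=\frac{\Gamma}{\eta(1-\eta)},\qquad
G(\lambda,\mb y)=\max_{A\text{ feasible}}\sum_{n\in A}\big(v_n-\lambda\tau_n(b_n)\big),\qquad
g(\lambda)=\E[G(\lambda,\mb Y)].
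\]
Dropping nonpositive terms shows that $G(1,\mb y)$ is attained by a set of high buyers. Fix such a set $H(\mb y)$.

\begin{lemma}\label{lem:sweep}
$g(0)-g(1)\le(1+\ln\Lambda)\Rmw$.
\end{lemma}
\begin{proof}
The weights $(v-\lambda\tau_n(b))^+$ are monotone, and their MWA selects a set $A$ that attains $G(\lambda,\mb y)$. Each winner pays a value at which his weight is positive, so he pays at least $\lambda\tau_n(b_n)$.

The finitely many functions $G(\cdot,\mb y)$ are convex and piecewise linear. Away from their breakpoints, every maximizing set $A$ satisfies $\sum_{n\in A}\tau_n(b_n)=-\partial G/\partial\lambda$. Together with Lemma~\ref{lem:thresholds}(c), this gives, for all but finitely many $\lambda\in(0,1)$,
\begin{equation}\label{eq:slope}
-g'(\lambda)\le\min\{T,\ \Rmw/\lambda\}.
\end{equation}

We next bound $T$. Mark each buyer $n$ independently with probability $z_n(Y_n)$. Let $I$ be the set of marked buyers whose bundles meet the bundle of no other marked buyer. Given his type and his mark, a marked buyer lies in $I$ with probability at least $1-\eta$, by (b) and independence. Hence (d) gives
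\[
\E\Big[\sum_{n\in I}\tau_n(B_n)\Big]\ge(1-\eta)\frac{\eta T}{\Gamma}=\frac T\Lambda.
\]
By (a), all high buyers are marked, so $H(\mb Y)\cup I$ is feasible. Also by (a), marked buyers have $X_n\ge\tau_n(B_n)$. Evaluating the objective at $H(\mb Y)\cup I$ therefore gives, for $\lambda<1$,
\[
G(\lambda,\mb Y)\ge G(1,\mb Y)+(1-\lambda)\sum_{n\in I}\tau_n(B_n).
\]
Taking expectations and using \eqref{eq:slope}, we get
\[
(1-\lambda)T/\Lambda\le g(\lambda)-g(1)\le\Rmw\ln(1/\lambda).
\]
Letting $\lambda\uparrow1$ yields $T\le\Lambda\Rmw$. Integrating \eqref{eq:slope} now gives
\[
g(0)-g(1)\le\Rmw\int_0^1\min\{\Lambda,1/\lambda\}\,d\lambda=(1+\ln\Lambda)\Rmw.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
$(1-\eta)\sum_n\E[m_n(Y_n)\ind{Y_n\text{ is low}}]\le g(0)-g(1)$.
\end{lemma}
\begin{proof}
Let $U(\mb y)$ be the largest total value of a feasible set of low buyers. By IR,
\begin{equation}\label{eq:lowIR}
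\sum_n\E[m_n(Y_n)\ind{Y_n\text{ is low}}]\le\E\Big[\sum_nQ_n(\mb Y)X_n\ind{Y_n\text{ is low}}\Big]\le\E[U(\mb Y)].
\end{equation}
Each buyer is low with probability at least $1-\eta$, by Lemma~\ref{lem:thresholds}(a) and (b). Draw $Y_n'$ from his distribution conditioned on being low, and $Y_n''$ from his unconditioned distribution, with all draws independent. Set $Y_n=Y_n''$ if $Y_n''$ is high, and $Y_n=Y_n'$ otherwise. Then $\mb Y$ has the correct law. Buyers who are low in $\mb Y$ have the same types in $\mb Y'$, so $U(\mb Y)\le U(\mb Y')$.

Choose a set $A'$ attaining $U(\mb Y')$, as a function of $\mb Y'$ alone. Say that $n\in A'$ \emph{survives} if $Y_n''$ is low and no $n'\neq n$ has a high type $Y_{n'}''$ whose bundle meets $B_n'$. Given $\mb Y'$, each member of $A'$ survives with probability at least $1-\eta$, again by (a) and (b).

The survivors are low in $\mb Y$, and together with $H(\mb Y)$ they form a feasible set for $\mb Y$. The total value of $H(\mb Y)$ is at least $G(1,\mb Y)$. Thus $G(0,\mb Y)-G(1,\mb Y)$ is at least the total value of the survivors. Taking expectations,
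\[
g(0)-g(1)\ge(1-\eta)\E[U(\mb Y')]\ge(1-\eta)\E[U(\mb Y)],
\]
and \eqref{eq:lowIR} finishes the proof.
\end{proof}

For high types we replace each buyer's lotteries by prices. This one-buyer step is only a tool, and any absolute constant in it would give the same leading term. Random rescaling is used for a similar purpose in \cite{CTT}.

\begin{lemma}\label{lem:high}
$(1-\eta)\sum_n\E[m_n(Y_n)\ind{Y_n\text{ is high}}]\le e\,\Rmw$.
\end{lemma}
\begin{proof}
Let $\mc L_n(b)$ be the set of pairs $(q_n(t,x),m_n(t,x))$ with $t\supseteq b$ and $m_n(t,x)>0$. For $\theta\in(0,1)$ define
\[
\zeta_{n,\theta}(b)=\min\Big\{\frac m{q-\theta}:(q,m)\in\mc L_n(b),\ q>\theta\Big\},
\]
where $\min\emptyset=\infty$. This is nondecreasing in $b$. We claim that every type $(b,v)$ satisfies
\begin{equation}\label{eq:price}
\int_0^1\zeta_{n,\theta}(b)\,\ind{\zeta_{n,\theta}(b)\le ev}\,d\theta\ge m_n(b,v),
\end{equation}
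where the integrand is zero when $\zeta_{n,\theta}(b)=\infty$.

Write $(q_0,m_0)=(q_n(b,v),m_n(b,v))$. We may assume $m_0>0$, and then $v>0$ by IR. For $x>0$, let $u(x)$ be the maximum of $qx-m$ over $\mc L_n(b)\cup\{(0,0)\}$, and let $\mu(x)\ge0$ be the payment in a maximizing pair. We have $\zeta_{n,\theta}(b)\le x$ if and only if $u(x)\ge\theta x$. So, for uniform $\theta$, the distribution function of $\zeta_{n,\theta}(b)$ is $u(x)/x$. This function is continuous, vanishes near zero, and has derivative $\mu(x)/x^2$ except at finitely many points. The left side of \eqref{eq:price} is therefore $\int_0^{ev}\mu(x)\,dx/x$.

By IC and IR, $(q_0,m_0)$ attains $u(v)$. If $(q,m)$ attains $u(x)$ for some $x>v$, then
\[
(q-q_0)v\le m-m_0\le(q-q_0)x,
\]
so $q\ge q_0$ and $m\ge m_0$. The integral is thus at least $\int_v^{ev}m_0\,dx/x=m_0$, which proves \eqref{eq:price}.

Now give a type $(b,v)$ of buyer $n$ weight one if it is high and $v\ge\zeta_{n,\theta}(b)/e$, and weight zero otherwise. These weights are monotone. A buyer of weight one wins whenever his bundle meets that of no other high buyer. Given his type, this has probability at least $1-\eta$ by Lemma~\ref{lem:thresholds}(a) and (b). When he wins, he pays at least $\zeta_{n,\theta}(b)/e$. Hence, for every $\theta$,
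\[
e\,\Rmw\ge(1-\eta)\sum_n\E\big[\zeta_{n,\theta}(B_n)\,\ind{\zeta_{n,\theta}(B_n)\le eX_n}\,\ind{Y_n\text{ is high}}\big].
\]
Integrate over $\theta$ and apply \eqref{eq:price}.
\end{proof}

It remains to account for the conforming buyers. In the market consisting of those buyers alone, the seller can run the fixed optimal auction by sampling the types of the buyers in $\mc V$. This leaves $q_n$ and $m_n$ unchanged for $n\notin\mc V$. By Proposition~\ref{prop:exact}(i), the MWA with weights $\ow_n^+$ for $n\notin\mc V$, and zero for $n\in\mc V$, earns at least as much. Therefore
\[
\sum_{n\notin\mc V}\E[m_n(Y_n)]\le\Rmw.
\]
Combining this with Lemmas~\ref{lem:sweep}--\ref{lem:high} gives
\begin{equation}\label{eq:total}
R^*\le\Big(1+\frac{D}{1-\eta}\Big)\Rmw,\qquad\text{where } D=1+e+\ln\Lambda.
\end{equation}
Take $\xi=\ln\Gamma+6$ and $\eta=1/(\xi+1)$. Then $\Lambda=\Gamma(\xi+1)^2/\xi\le\Gamma(\xi+3)$, so
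\[
D\le\ln\Gamma+\ln(\xi+3)+3.72.
\]
Since $\ln x\le x/4+0.39$ for all $x>0$, we also have $D\le1.25\,\xi$. The factor in \eqref{eq:total} equals $1+D+D/\xi$, which is at most $\ln\Gamma+\ln(9+\ln\Gamma)+5.97$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
We arrange the bundles along a tree so that all winners lie on one path. Buyers deeper in the tree typically have lower values. If the path is chosen at random, shallow buyers are deterred from imitating deep ones, because deep bids seldom win. We show that a deterministic loser independent auction cannot obtain this effect.

Let $P$ be a large prime and $\mathbb F$ the field with $P$ elements. Put
\[
L=\ln P,\qquad d=\lfloor L(L-8\ln L)\rfloor,\qquad\sigma=L^6.
\]

\paragraph{Bundles.}
The set of items is $\{1,\dots,d\}\times\mathbb F^2$. A \emph{word} is an element $a\in\mathbb F^j$ with $1\le j\le d$, and a \emph{leaf} is a word of length $d$. Write $a\preceq a'$ if $a$ is a prefix of $a'$, possibly equal to it. For a word $a$ of length $j$ and a \emph{slot} $i\in\mathbb F$, define
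\[
b(a,i)=\{(h,\,x,\,a_hx+i):1\le h\le j,\ x\in\mathbb F\}.
\]
Then $b(a,i)\subseteq b(a',i')$ exactly when $i=i'$ and $a\preceq a'$. Two lines in $\mathbb F^2$ are disjoint exactly when they are parallel and distinct. So two bundles are disjoint exactly when their slots differ and one word is a prefix of the other. Consequently, a set of buyers is feasible if and only if their slots are distinct and their words are prefixes of a common leaf. Bundles have at most $dP$ items, and feasible sets have at most $P$ buyers.

\paragraph{Values.}
The possible values are $0$ and $v^j=e^{-(j-1)/L}$ for $1\le j\le d$. Define $\nu_j>0$ by
\begin{equation}\label{eq:er}
v^j(\nu_1+\dots+\nu_j)=\sigma\qquad(1\le j\le d),
\end{equation}
and put $W=\sum_j\nu_jv^j=\sigma\big(1+(d-1)(1-e^{-1/L})\big)$. Using $x-x^2/2\le1-e^{-x}\le x$ and $d\le L^2$, we get, for large $P$,
\begin{equation}\label{eq:W}
\sigma(L-8\ln L-1)\le W\le\sigma L,\qquad \sum_j\nu_j=\frac{\sigma}{v^d}\le\frac P{L^2}.
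\end{equation}

\paragraph{Distribution.}
Let $\epsilon=1/(d\sum_jP^j\nu_j)<1$. Each bundle whose word has length $j$ has probability $c\,\nu_j\epsilon^j$, where $c$ is the normalizing constant. Given such a bundle, the value is $v^h$ with probability
\[
\frac{\epsilon^{-h}}{cPN}\quad\text{if }h\le j,\qquad\qquad\frac1{cPN}\quad\text{if }h>j,
\]
and is zero otherwise. Take $N>d\epsilon^{-d}/(cP)$, so that every type has positive probability. The conditional probability of each positive value is nondecreasing in $j$. This proves (ii).

Call a type \emph{main} if its word has length $j$ and its value is $v^j$, for some $j$. Each such type has probability $\nu_j/(PN)$. Call the other types of positive value \emph{stray}. Each stray type with a word of length $j$ has probability at most $\epsilon\nu_j/(PN)$. The expected number of stray buyers is therefore at most $\epsilon d\sum_jP^j\nu_j=1$.

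\begin{lemma}\label{lem:bayes}
In this market, $R^*\ge(1-L^{-2}-P^{-1})(1-P^{-1})W$.
\end{lemma}
\begin{proof}
Draw a leaf $\ell$ uniformly at random. Consider a bid $(b(a,i),v^h)$ whose word has length $j$. If $a\preceq\ell$, \emph{call} the bidder with probability $P^{-(h-j)^+}$, independently of the other bidders. No other bid is called. A called buyer wins if no other called buyer has his slot. The winners form a feasible set.

Let $\phi$ be the probability, given $\ell$, that no buyer other than $n$ is called with slot $i$. By symmetry, $\phi$ does not depend on $n$, $i$ or $\ell$. A union bound over main and stray buyers, together with \eqref{eq:W}, gives
\[
1-\phi\le\frac{\sum_j\nu_j+1}{P}\le L^{-2}+P^{-1}.
\]
We have $q_n(b(a,i),v^h)=\phi P^{-\max\{j,h\}}$ and $q_n(b,0)=0$. This function is monotone, so the payments \eqref{eq:pay} satisfy IC and IR by Lemma~\ref{lem:monotone}. The last term of \eqref{eq:pay} shows that a main type of length $j$ pays at least $\phi P^{-j}(1-P^{-1})v^j$. The expected number of buyers with such types is $P^j\nu_j$. Summing over $j$ proves the lemma.
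\end{proof}

\begin{lemma}\label{lem:det}
In this market, every deterministic, strategy-proof, loser independent auction has revenue at most $\sigma(1+3/L)$.
\end{lemma}
\begin{proof}
By ex post IR, a loser pays at most zero and a winner pays at most his value. So buyers of value zero contribute at most zero, and stray buyers contribute at most $1$ in expectation. It remains to bound the payments of main buyers.

Let $a_n$ denote the word in the bid of buyer $n$. Let $\ell(\mb y)$ be the leaf obtained by padding the longest winning word with zeros, or the zero leaf if nobody wins. Every winning word is a prefix of $\ell(\mb y)$. By loser independence, $\ell(y_n,\mb y_{-n})$ is the same for all losing bids $y_n$. Call this leaf $\ell_n(\mb y_{-n})$, and use the zero leaf if $n$ has no losing bid. For every $\mb y$,
\begin{equation}\label{eq:leaf}
a_n\preceq\ell_n(\mb y_{-n})\quad\Longrightarrow\quad a_n\preceq\ell(\mb y).
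\end{equation}
Indeed, the conclusion holds whenever $n$ wins, and the two leaves are equal whenever he loses.

\emph{Main buyers with $a_n\preceq\ell_n$.} Fix $n$, $\mb y_{-n}$ and a slot. There are $d$ main types with this slot whose words are prefixes of $\ell_n(\mb y_{-n})$, one of each length. If none of them wins, each pays at most zero. Otherwise, let $J$ be the greatest length of a winning one. That type pays at most $v^J$. Each shorter type can imitate it and obtain a superset of his own bundle, so he too pays at most $v^J$. Longer types lose. Weighted by their probabilities, the $d$ types pay at most
\[
\frac{v^J(\nu_1+\dots+\nu_J)}{PN}=\frac\sigma{PN},
\]
by \eqref{eq:er}. Average over $\mb Y_{-n}$, which is independent of $Y_n$, and sum over slots and buyers. The total contribution is at most $\sigma$.

\emph{Main buyers with $a_n\not\preceq\ell_n$.} For a leaf $\ell$, put
\[
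Z_n(\ell)=X_n\,\ind{Y_n\text{ is main and }a_n\preceq\ell}.
\]
The difference $Z_n(\ell(\mb Y))-Z_n(\ell_n(\mb Y_{-n}))$ is nonnegative by \eqref{eq:leaf}. It equals $X_n$ when $n$ is a main winner with $a_n\not\preceq\ell_n$. So it bounds the payment under consideration. For each fixed $\ell$ we have $\E[Z_n(\ell)]=W/N$. By independence, $\E[Z_n(\ell_n(\mb Y_{-n}))]=W/N$ as well. The total contribution is therefore at most
\begin{equation}\label{eq:excess}
\E\Big[\max_\ell\sum_nZ_n(\ell)\Big]-W.
\end{equation}
For fixed $\ell$, the variables $Z_n(\ell)$ are independent and lie in $[0,1]$. Hence, for $0<\delta\le1$,
\[
\E\Big[\exp\Big(\delta\sum_nZ_n(\ell)\Big)\Big]\le\exp\big((e^\delta-1)W\big)\le\exp\big((\delta+\delta^2)W\big).
\]
There are $P^d=e^{dL}$ leaves. Summing over them and applying Jensen's inequality bounds \eqref{eq:excess} by $dL/\delta+\delta W$. With $\delta=L^{-2}$, this is at most $2\sigma/L$, by $d\le L^2$ and \eqref{eq:W}.

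The revenue is thus at most $1+\sigma+2\sigma/L\le\sigma(1+3/L)$.
\end{proof}

By Lemmas~\ref{lem:bayes} and~\ref{lem:det} and by \eqref{eq:W}, every auction in (iii) falls short of $R^*$ by a factor of at least
\[
\frac{(1-L^{-2}-P^{-1})(1-P^{-1})}{1+3/L}\,(L-8\ln L-1)=L-8\ln L-O(1).
\]
Given a large $\gamma$, use Bertrand's postulate to choose $P$ between $\gamma/(4\ln^2\gamma)$ and $\gamma/(2\ln^2\gamma)$. Then $P\le dP\le\gamma/2$, which proves (i). Also $\ln\gamma-2\ln\ln\gamma-\ln4\le L\le\ln\gamma$, which proves (iii). \qed

\end{document}
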